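\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\intercal}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\begin{document}

\title{A Simple Proof of Asymptotic Normality for the Tail Censored Maximum Likelihood Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of \citet{WX} that the generalized Pareto maximum likelihood estimator (MLE) is asymptotically normal under tail censoring. First, we write the score exactly as a noise term minus a weighted Gram matrix times the parameter error. This removes the Taylor expansion and all second and third derivatives. Second, we use the same identity to show that the global maximizer exists and is consistent, a step that the original argument leaves out. Third, we correct the normalization: the stated covariance matrix belongs to the number of all exceedances, censored or not. We add no assumption on the distribution, and the tail cutoff may be nonrandom or an order statistic.

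\medskip\noindent\textbf{Keywords:} generalized Pareto distribution, hazard rate, tail index, topcoding
\end{abstract}

\section{Introduction}

The largest values in economic datasets are often topcoded, although they are the most informative about the tail. \citet{WX} address this problem by fitting a censored generalized Pareto distribution (GPD) to the observations above a high cutoff. Their main theorem, Proposition 1, says that the resulting MLE of the tail index and the scale is asymptotically normal.\footnote{All references to that paper are to the arXiv version of February 2020. We have not compared it with the journal version.} This article proves the theorem by a shorter route.

Existing proofs for the GPD likelihood rest on local expansions. For uncensored data, \citet{Smith} treats a nonrandom cutoff, and \citet{DFH} treat an order statistic by means of a weighted approximation of the tail quantile process. \citet{Zhou} shows that the likelihood equations have a consistent root. \citet{DPR} reach the global maximizer by combining local concavity with global bounds on the log-likelihood. For tail censored data, \citet{WX} follow Smith. They compute the expected Hessian entry by entry, approximate the moments of the score through integrals of slowly varying functions, and bound third derivatives on a shrinking neighborhood of the true value. They do not show that the maximizer lies in that neighborhood.

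Instead of expanding the score, we use the fact that the reciprocal of the GPD hazard rate is \textit{linear} in the two parameters. One differentiation then gives the exact identity (\ref{score}) below, which does three jobs. It displays the information matrix as a Gram matrix of two linear functions. Its inner product with the parameter error gives consistency. Solving it for that error gives asymptotic normality. The probabilistic input consists of the inequalities of Chebyshev and Doob, Lindeberg's theorem, and the variance formula for a compensated counting process.

The ingredients are classical. The hazard form of a censored likelihood and its martingale come from survival analysis; see \citet{Aalen}, \citet{Borgan}, and \citet{ABGK}. Reading likelihood equations as weighted least squares is familiar from \citet{NW}. Locating a root by the sign of the radial score goes back at least to \citet{AS}, and \citet{DPR} also treat distant parameter values by a separate bound. Our contribution is the way these ideas are combined to remove the calculations above.

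Section \ref{sec mle} states the result, and Section \ref{sec score} derives the identity. Section \ref{sec end} concludes. The Appendix evaluates the information matrix and contains the proof.

\section{The Maximum Likelihood Estimator}\label{sec mle}

Let $Y_1,\dots,Y_n$ have distribution function $F$, let $T=T_n$ be a nonrandom censoring threshold, and let $u=u_n<T$ be the tail cutoff. The cutoff is either nonrandom or one of the observations, in which case its rank may depend on the data. Write $m$ for the number of observations above $T$ and $k$ for the number in $(u,T]$.\footnote{An observation equal to $u$ is not counted. An excess of exactly zero would make the likelihood unbounded as $\tilde\sigma\to0$ for large $\tilde\xi$.} The censored GPD log-likelihood is
\begin{equation*}
\begin{split}
\mathcal L_n(\tilde\xi,\tilde\sigma)={}&-\frac{m}{\tilde\xi}\log\Big(1+\frac{\tilde\xi(T-u)}{\tilde\sigma}\Big)\\
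&-\sum_{i:\,u<Y_i\le T}\Big\{\log\tilde\sigma+\Big(1+\frac1{\tilde\xi}\Big)\log\Big(1+\frac{\tilde\xi(Y_i-u)}{\tilde\sigma}\Big)\Big\},
\end{split}
\end{equation*}
and the MLE $(\hat\xi,\hat\sigma)$ is any measurable choice of a maximizer over $(0,\infty)^2$.

Let $\xi>0$ be the true tail index, and put $\alpha=1/\xi$, $\sigma=\xi u$, and $L(y)=y^\alpha(1-F(y))$. The following assumptions are those of \citet{WX}. Limits of random quantities are understood in probability.

\begin{condition}\label{c1}
The $Y_i$ are independent with common distribution $F$. The data are $\min(Y_i,T)$ and $\mathbf 1[Y_i>T]$.
\end{condition}

\begin{condition}\label{c2}
$F$ has a continuous density with $0<f<\bar f<\infty$. As $y\to\infty$, $L(y)=C(1+\delta y^{-\beta}+o(y^{-\beta}))$, where $C>0$, $\beta>0$, and $\delta\in\mathbb R$.
\end{condition}

\begin{condition}\label{c3}
$T\to\infty$ and $T/u\to\kappa\in(1,\infty)$.
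\end{condition}

\begin{condition}\label{c4}
$k\to\infty$ and $k/n^{2\beta/(\alpha+2\beta)}\to0$.
\end{condition}

Condition \ref{c2} is the second-order tail model of \citet{Hall}, and Condition \ref{c4} makes the resulting bias negligible. Define
\begin{equation}\label{M}
z(w)=\binom{\alpha(1-w)}{w},\qquad M=\int_{1/\kappa}^1z(w)z(w)^\tr\,\alpha w^{\alpha-1}dw .
\end{equation}
The matrix $M$ is positive definite because the two components of $z$ are linearly independent. Appendix A.1 checks that it is the matrix $M$ of \citet{WX}.

\begin{proposition}\label{main}
Under Conditions \ref{c1}--\ref{c4}, $\mathcal L_n$ attains its maximum over $(0,\infty)^2$ with probability tending to one, and
\[
(m+k)^{1/2}\binom{\hat\xi-\xi}{\hat\sigma/\sigma-1}\dto\mathcal N(0,M^{-1}).
\]
Moreover, $k/(m+k)\pto1-\kappa^{-\alpha}$. Hence the limit under the normalization $k^{1/2}$ is $\mathcal N\big(0,(1-\kappa^{-\alpha})M^{-1}\big)$.
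\end{proposition}

\citet{WX} pair $k^{1/2}$ with $M^{-1}$. Their proof sums $k$ terms, each of which may be censored, so $k$ there plays the role of $m+k$. With that reading, Proposition \ref{main} is their theorem. If $k$ counts only the uncensored exceedances, as in their main text, the factor $1-\kappa^{-\alpha}$ is necessary. Omitting it makes confidence intervals conservative. For example, when $m/k=1/5$, a nominal 95\% interval has limiting coverage 0.968. This agrees with the values 0.96--0.97 in their Table 3 for $n=5000$ and 1\% censoring.

\section{The Score in Linear Form}\label{sec score}

Let $N$ be the measure with unit mass at each $Y_i$, and let $R(y)=\#\{i:Y_i>y\}$, so that $R(u)=m+k$ and $R(T)=m$. Define
\[
dA=\alpha R(y)\,dy/y,\qquad B=N-A .
\]
An exact Pareto tail has hazard $\alpha/y$, so $B$ compares the observed counts with those that such a tail predicts. Unless indicated otherwise, integrals run over $y\in(u,T]$, and we write $w=u/y$ and $z=z(w)$.

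The GPD hazard at the excess $y-u$ is $1/\{\tilde\sigma+\tilde\xi(y-u)\}$. Every exceedance contributes minus its integrated hazard to $\mathcal L_n$, and an uncensored one also contributes its log hazard. Thus
\[
\mathcal L_n(\tilde\xi,\tilde\sigma)=-\int\log\{\tilde\sigma+\tilde\xi(y-u)\}\,dN-\int\frac{R(y)\,dy}{\tilde\sigma+\tilde\xi(y-u)} .
\]
We take as parameter the error $\theta=(\tilde\xi-\xi,\ \tilde\sigma/\sigma-1)^\tr$, which ranges over the open set $\Theta=(-\xi,\infty)\times(-1,\infty)$. Since $\sigma=\xi u$,
\begin{equation}\label{r}
r:=\frac{\tilde\sigma+\tilde\xi(y-u)}{\xi y}=\frac{\tilde\xi}{\xi}(1-w)+\frac{\tilde\sigma}{\sigma}w=1+z^\tr\theta .
\end{equation}
The log-likelihood ratio is therefore
\begin{equation}\label{ell}
\ell(\theta):=\mathcal L_n(\tilde\xi,\tilde\sigma)-\mathcal L_n(\xi,\sigma)=-\int\log r\,dN-\int(r^{-1}-1)\,dA .
\end{equation}
Its gradient is $-\int zr^{-1}dN+\int zr^{-2}dA$. Substituting $N=A+B$ and $r-1=z^\tr\theta$ gives
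\begin{equation}\label{score}
\boxed{\ \nabla\ell(\theta)=-\int\frac zr\,dB-\Big(\int\frac{zz^\tr}{r^2}\,dA\Big)\theta\ }
\end{equation}
for every $\theta\in\Theta$, with no remainder. In particular, with $h=r^{-1}-1$,
\begin{equation}\label{radial}
\theta^\tr\nabla\ell(\theta)=\int h\,dB-\int h^2\,dA .
\end{equation}

These formulas indicate the proof. The measure $A$ is of order $k$, whereas $B$ is of order $k^{1/2}$ on intervals. By (\ref{radial}), the likelihood should therefore decrease along rays leaving the true value. Once the MLE is known to be consistent, $r$ is uniformly close to one, and the limit law can be read from (\ref{score}).

\section{Concluding Remarks}\label{sec end}

The asymptotic normality of the tail censored MLE follows from one exact identity for the score. For a consistent root of the likelihood equations, which is what a local expansion addresses, only Lemma \ref{lem}(i)--(iii) and Step 3 of the proof are needed. Lemma \ref{lem}(iv) and Steps 1--2 extend the conclusion to the global maximizer. We have not revisited the quantile estimator or the fixed-$k$ intervals of \citet{WX}.

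\section*{Appendix}

\subsection*{A.1 Computational Details}

Let $I_j=\int_{1/\kappa}^1\alpha w^{j+\alpha-1}dw=(1-\kappa^{-j-\alpha})/(1+j\xi)$. Then (\ref{M}) gives
\begin{align*}
M_{11}&=\alpha^2(I_0-2I_1+I_2)=\frac{2-\xi^{-2}\kappa^{-2-\alpha}\{1+\xi-2(1+2\xi)\kappa+(1+\xi)(1+2\xi)\kappa^2\}}{(1+\xi)(1+2\xi)},\\
M_{12}&=\alpha(I_1-I_2)=\frac{1+\xi^{-1}\kappa^{-2-\alpha}\{1+\xi-(1+2\xi)\kappa\}}{(1+\xi)(1+2\xi)},\\
M_{22}&=I_2=\frac{1-\kappa^{-2-\alpha}}{1+2\xi}.
\end{align*}
These are the entries in \citet{WX}, since the expression in braces in their $M_{12}$ simplifies to $\xi\{1+\xi-(1+2\xi)\kappa\}$.

\subsection*{A.2 Proof}

We begin with two standard facts and a lemma about the data. Put $J=[T/(2\kappa),T]$, which contains $u$ with probability tending to one, and $\nu=n(1-F(T))$. For a finite signed measure $\mu$ on an interval $I$, let $\|\mu\|_I$ be the supremum of $|\mu(I')|$ over intervals $I'\subset I$.

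The first fact is Abel's inequality. If $g$ is bounded and monotone on $I$, then
\begin{equation}\label{abel}
\|g\,d\mu\|_I\le2\sup_I|g|\;\|\mu\|_I .
\end{equation}
Indeed, $\int_{I'}g\,d\mu=\int_0^{\sup|g|}\{\mu(I'\cap\{g>s\})-\mu(I'\cap\{g<-s\})\}\,ds$, and both sets are intervals.

The second fact concerns the true cumulative hazard $\Lambda=-\log(1-F)$; see \citet[Chapters 1--2]{FH}. The measure $dB_0=dN-R\,d\Lambda$ is the sum of the $n$ i.i.d.\ terms $\delta_{Y_i}(dy)-\mathbf 1[Y_i>y]\,d\Lambda(y)$. For each term, the mass of $(a,y]$ is a martingale in $y$, and the integral over $J$ of a bounded nonrandom function $g$ has mean zero and variance $\int_Jg^2dF$. Doob's $L^2$ inequality therefore gives, for nonrandom intervals $I\subset J$,
\begin{equation}\label{doob}
\mathbb E\|B_0\|_I^2\le16\,n\,\mathbb P(Y_1\in I).
\end{equation}

\begin{lemma}\label{lem}
Under Conditions \ref{c1}--\ref{c4}, $\nu\to\infty$ and the following hold.
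\begin{itemize}
\item[(i)] $(m,k)/\nu\pto(1,\kappa^\alpha-1)$ and $(m+k)^{-1}\int zz^\tr dA\pto M$.
\item[(ii)] $\|B\|_J=O_p(\nu^{1/2})$.
\item[(iii)] $(m+k)^{-1/2}\int z\,dB\dto\mathcal N(0,M)$.
\item[(iv)] $\int\log\{T/(y-u)\}\,dN=O_p(\nu)$.
\end{itemize}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem}}
By Condition \ref{c2}, uniformly in $y\in J$,
\begin{equation}\label{tail}
n(1-F(y))=\nu\{(T/y)^\alpha+O(T^{-\beta})\}.
\end{equation}
Thus $k=O_p(\nu)$, and $k\to\infty$ forces $\nu\to\infty$.

(i) Each $R(y)$ is binomial with mean (\ref{tail}). By Chebyshev's inequality and monotonicity, $\sup_J|R(y)/\nu-(T/y)^\alpha|\pto0$. This gives the limits of $m/\nu$ and $k/\nu$. It also gives $R(y)/(m+k)=w^\alpha+o_p(1)$ uniformly on $(u,T]$, and the last claim follows from $dy/y=|dw|/w$.

(ii) By (i) and Condition \ref{c4}, $\nu=o(n^{2\beta/(\alpha+2\beta)})$. Since $T^{-\alpha}\sim\nu/(Cn)$, this means $\nu^{1/2}T^{-\beta}\to0$. Now $\Lambda=\alpha\log y-\log L$, so $d(B_0-B)=R\,d\log L$. Here $R$ is monotone and $O_p(\nu)$ on $J$, and $\|d\log L\|_J=O(T^{-\beta})$. Hence (\ref{abel}) gives
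\begin{equation}\label{bias}
\|B-B_0\|_J=O_p(\nu T^{-\beta})=o_p(\nu^{1/2}).
\end{equation}
Combine this with (\ref{doob}) for $I=J$.

(iii) Put $u_0=T/\kappa$ and $S=\int_{(u_0,T]}z(u_0/y)\,dB_0$. This is a sum of $n$ i.i.d.\ centered vectors, which are uniformly bounded because $\Lambda(T)-\Lambda(u_0)\to\alpha\log\kappa$. By (\ref{tail}), its covariance matrix is
\[
n\int_{u_0}^Tz(u_0/y)z(u_0/y)^\tr dF=\kappa^\alpha\nu\,(M+o(1)).
\]
Lindeberg's theorem and (i) give $(m+k)^{-1/2}S\dto\mathcal N(0,M)$.

To pass from $S$ to $\int z\,dB$ we make three replacements, each of which costs $o_p(\nu^{1/2})$ by (\ref{abel}). First, replace the lower limit $u_0$ by $u$. With probability tending to one, both lie in a nonrandom interval $I\subset J$ of length $o(T)$, and $\|B_0\|_I=o_p(\nu^{1/2})$ by (\ref{doob}) and (\ref{tail}). Second, replace $B_0$ by $B$, using (\ref{bias}). Third, replace $z(u_0/y)$ by $z(u/y)$. The components of the difference are monotone and uniformly $o_p(1)$, so (ii) applies.

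(iv) Put $s=\exp(-\nu^{1/2})$. The bound $f<\bar f$ and (\ref{tail}) show, respectively, that an interval in $J$ of length at most $sT$ contains on average $O(\nu sT^{1+\alpha})$ and $O(\nu(s+T^{-\beta}))$ observations, uniformly in its position. The expected number of pairs of observations in $J$ within distance $sT$ of each other is thus of order at most
\[
\nu^2\min\{sT^{1+\alpha},\ s+T^{-\beta}\}.
\]
This tends to zero: use the first entry when $T^\beta\le\nu^3$ and the second otherwise. The same bound covers the expected number of observations in $(u,u+sT]$ when $u$ is nonrandom. So for either type of cutoff, $(u,u+sT]$ contains no observation with probability tending to one. On $(u+sT,T]$ the integrand in (iv) is monotone with values in $[0,\nu^{1/2}]$. Splitting $N=A+B$ there and using (\ref{abel}), we bound the integral by
\[
\frac{\alpha(m+k)}u\int_0^T\log\frac Tx\,dx+2\nu^{1/2}\|B\|_J=\frac{\alpha(m+k)T}{u}+2\nu^{1/2}\|B\|_J=O_p(\nu).\quad\blacksquare
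\]

\paragraph{Proof of Proposition \ref{main}}
We work on the event that $u\in J$ and $k\ge1$, whose probability tends to one. The limit of $k/(m+k)$ is given by Lemma \ref{lem}(i).

\medskip\noindent\textit{Step 1: Large parameter values.}
Let $\rho(\theta)=\max(\tilde\xi/\xi,\tilde\sigma/\sigma)$. By (\ref{r}), $\rho\,w(1-w)\le r\le\rho$. Hence (\ref{ell}) gives
\[
\ell(\theta)\le k\log\frac{\Gamma}{\rho(\theta)},\qquad\text{where}\quad k\log\Gamma:=\int dA-\int\log\{w(1-w)\}\,dN .
\]
Clearly $\Gamma\ge1$. We have $\int dA\le\alpha(m+k)\log(T/u)$ and $w(1-w)\ge u(y-u)/T^2$, so $\Gamma=O_p(1)$ by Lemma \ref{lem}(i) and (iv). The set $\Theta_0=\{\theta\in\Theta:\rho(\theta)\le\Gamma\}$ is convex and contains $0$, and outside it $\ell(\theta)<0=\ell(0)$.

\medskip\noindent\textit{Step 2: Existence and consistency.}
Take $\theta\in\Theta_0$. Let $\langle\cdot\rangle$ denote the uniform average over $w\in[u/T,1]$, and put $H=\langle h^2\rangle$. The function $r$ is affine in $w$, with endpoint values $a,b\in(0,\Gamma]$, say. Then $\langle r^{-2}\rangle=1/(ab)$, and so
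\[
\sup r^{-1}=\frac{\max(a,b)}{ab}\le\Gamma\langle(1+h)^2\rangle\le2\Gamma(1+H).
\]
Since $-1<h<r^{-1}$, the last expression also bounds $\sup|h|$. Moreover, $h$ is monotone and $dA\ge\alpha m\,|dw|$. From (\ref{radial}) and (\ref{abel}) we obtain
\[
\theta^\tr\nabla\ell(\theta)\le4\Gamma(1+H)\|B\|_J-\alpha m(1-u/T)H .
\]
Also $|h|\ge|z^\tr\theta|/\Gamma$, so $H\ge\lambda|\theta|^2/\Gamma^2$. Here $\lambda$ is the smallest eigenvalue of $\langle zz^\tr\rangle$, which converges in probability to a positive constant.

Fix $0<\varepsilon<\min(\xi,1)$. For all $\theta\in\Theta_0$ with $|\theta|\ge\varepsilon$,
\[
\frac{\theta^\tr\nabla\ell(\theta)}H\le4\Gamma\Big(1+\frac{\Gamma^2}{\lambda\varepsilon^2}\Big)\|B\|_J-\alpha m(1-u/T).
\]
The right side does not depend on $\theta$. By Lemma \ref{lem}(i) and (ii) it equals $-\nu\{\alpha(1-1/\kappa)+o_p(1)\}$, so it is negative with probability tending to one. In that case $\ell(\theta)<\ell(\varepsilon\theta/|\theta|)$ for every $\theta\in\Theta_0$ with $|\theta|>\varepsilon$, because the segment joining the two points lies in $\Theta_0$.

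Together with Step 1, this shows that every point outside the compact ball $\{|\theta|\le\varepsilon\}\subset\Theta$ has strictly smaller likelihood than some point of the ball. Hence the global maximum is attained, and all maximizers lie in the ball. As $\varepsilon$ is arbitrary, $\hat\theta=(\hat\xi-\xi,\hat\sigma/\sigma-1)^\tr\pto0$.

\medskip\noindent\textit{Step 3: Asymptotic normality.}
Since $\Theta$ is open, $\nabla\ell(\hat\theta)=0$. With $\hat h=(1+z^\tr\hat\theta)^{-1}-1$, the identity (\ref{score}) reads
\[
\Big(\int zz^\tr(1+\hat h)^2dA\Big)\hat\theta=-\int z\,dB-\int z\hat h\,dB .
\]
Consistency gives $\sup|\hat h|\pto0$. By Lemma \ref{lem}(i), the matrix on the left is therefore $(m+k)(M+o_p(1))$. Both $\hat h$ and the components of $z$ are monotone, so two applications of (\ref{abel}) and Lemma \ref{lem}(ii) show that the last integral is $o_p(\nu^{1/2})$. Finally, by Lemma \ref{lem}(iii),
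\[
(m+k)^{1/2}\hat\theta=-M^{-1}(m+k)^{-1/2}\int z\,dB+o_p(1)\dto\mathcal N(0,M^{-1}).\quad\blacksquare
\]

\end{document}
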